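\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Short Proofs of Limit Theorems for the Maximum\\ of a Random Assignment Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of Moskalenko's theorems on the maximal assignment in a rectangular matrix with i.i.d.\ entries. If the entries have an integrable negative part and an upper quantile function that is slowly varying and tends to infinity at zero, two first-moment estimates yield both the asymptotics of the expectation and the law of large numbers, even in $L^1$. For right tails of exponential type we deduce the four exponential tail bounds from Cram\'er's theorem, with no condition on the left tail. Two of these bounds are proved with a corrected shift; an example shows that a correction is necessary.
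\end{abstract}

\section{Introduction}

Let $1\le n\le m$, and let $(X_{ij})$ be an $n\times m$ matrix of independent copies of a real random variable $X$. Write $[n]=\{1,\dots,n\}$. The \emph{assignment process} and its maximum are
\[
 S(\pi)=\sum_{i=1}^n X_{i,\pi(i)},\qquad \M_{n,m}=\max_\pi S(\pi),
\]
where $\pi$ runs through the injections $[n]\to[m]$. Results on $\M_{n,m}$ are expressed through the \emph{upper quantile function}
\[
 g(p)=\inf\{r\colon \Prob(X\ge r)<p\},\qquad b_m=g(1/m).
\]
Since $r\mapsto\Prob(X\ge r)$ is nonincreasing and left-continuous,
\begin{equation}\label{eq:quantile}
 g(p)\ge r\iff \Prob(X\ge r)\ge p,\qquad 0<p<1.
\end{equation}
Thus $g$ is nonincreasing, and $g(U)$ has the law of $X$ if $U$ is uniform on $(0,1)$. We call $g$ \emph{slowly varying} at $0$ if $g(up)/g(p)\to1$ as $p\to0$, for every $u>0$.

For square matrices with standard exponential entries the expected \emph{minimum} of the process tends to $\pi^2/6$, by a theorem of Aldous~\cite{Al01}. The maximum has a different order of growth. Mordant and Segers~\cite{MS21} found that $\E\M_{n,n}\sim n\sqrt{2\log n}$ for standard Gaussian entries. Cheng, Liu, Tkocz and Xu~\cite{CLTX} obtained a law of large numbers for symmetric entries with exponential moments and regular tails. For the expectation, Lifshits and Tadevosian proved the following general result.

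\begin{theorem}[\cite{LT22}]\label{th:LT}
If $\E|X|<\infty$, $g$ is slowly varying at $0$ and $g(0+)=+\infty$, then $\E\M_{n,n}\sim nb_n$ as $n\to\infty$.
\end{theorem}

Moskalenko~\cite{Mo25} carried this asymptotics over to rectangular matrices and added a law of large numbers and exponential tail bounds. We give simpler proofs of these three results, under the numbers they have in~\cite{Mo25}. Nothing from \cite{LT22} or \cite{Mo25} is assumed.

Theorems~\ref{th:mean} and~\ref{th:lln} have the original hypotheses and somewhat stronger conclusions. The main simplification is to bound the expected \emph{excess} of $\M_{n,m}$ over $nb_m$. This takes one line, it removes the separate study of sample maxima, and it makes the law of large numbers immediate. In Theorem~\ref{th:ld} we pass to a Gumbel matrix, for which the sums bounding $\M_{n,m}$ are shifted sums of i.i.d.\ variables. Two of the four bounds in \cite[Theorem~4]{Mo25} are false in the generality stated there, and we prove them with a corrected shift; see Remarks~\ref{rm:shift} and~\ref{rm:example}.

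We retain the greedy assignment of \cite{MS21,LT22}, the threshold $g(t/m)$ of \cite{LT22}, and the comparison of $\M_{n,m}$ with the greedy sum and the sum of row maxima from \cite{LT22,Mo25}. Other borrowed devices are credited where they appear.

\section{Asymptotics of the expectation}

\begin{theorem}\label{th:mean}
Assume that
\begin{enumerate}
 \item $\E X^-<\infty$;
 \item $g$ is slowly varying at $0$ and $g(0+)=+\infty$.
\end{enumerate}
Then, uniformly in $1\le n\le m$,
\[
 \E\M_{n,m}=nb_m(1+o(1)),\qquad m\to\infty.
\]
\end{theorem}

In the \emph{greedy assignment} the rows choose in turn, each taking its largest entry among the columns still free (the leftmost one in case of a tie). Row $i$ has $k_i=m-i+1$ free columns, and these are determined by the earlier rows. So the chosen entries $L_1,\dots,L_n$ are independent, and $L_i$ is distributed as the maximum of $k_i$ independent copies of $X$. Since $k_i/m\ge(n-i+1)/n$, every nonincreasing $f\ge0$ on $(0,1]$ satisfies
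\begin{equation}\label{eq:riemann}
 \frac1n\sum_{i=1}^n f(k_i/m)\le\int_0^1f(u)\,du.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:mean}]
\emph{Upper bound.} For every $\pi$ we have $S(\pi)-nb_m\le\sum_{i,j}(X_{ij}-b_m)^+$. (This way of bounding a maximum is classical; see \cite{LR76,MN79}.) As $X$ has the law of $g(U)$, for large $m$ we get
\begin{equation}\label{eq:excess}
 \E\Bigl(\frac{\M_{n,m}}{nb_m}-1\Bigr)^+
 \le\frac{m\,\E(X-b_m)^+}{b_m}
 =\int_0^1\Bigl(\frac{g(u/m)}{g(1/m)}-1\Bigr)du\longrightarrow0.
\end{equation}
The limit holds by dominated convergence. Indeed, $0<g(p/2)\le\frac32g(p)$ for all small $p$, so for large $m$ the ratio is at most $(3/2)^j$ on $[2^{-j},2^{1-j})$, $j\ge1$, and this bound is integrable.

\emph{Lower bound.} Fix $t>1$ and let $m>t$ be so large that $a=g(t/m)>0$. By~\eqref{eq:quantile},
\[
 \Prob(L_i<a)\le(1-t/m)^{k_i}\le e^{-tk_i/m}.
\]
Also $\E L_i\ge a\,\Prob(L_i\ge a)-\E L_i^-$ and $\E L_i^-\le\E X^-$. Sum over $i$ and apply~\eqref{eq:riemann} to $f(u)=e^{-tu}$:
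\[
 \frac{\E\M_{n,m}}{nb_m}\ge\Bigl(1-\frac1t\Bigr)\frac{g(t/m)}{g(1/m)}-\frac{\E X^-}{b_m}\longrightarrow1-\frac1t.
\]
Now let $t\to\infty$. Neither bound depends on $n$.
\end{proof}

\begin{remark}
The case $n=m$ contains Theorem~\ref{th:LT}. The case $n=1$ is the asymptotics of the expected sample maximum, which \cite{LT22} establishes first and \cite{Mo25} uses as an input.
\end{remark}

\section{The law of large numbers}

\begin{theorem}\label{th:lln}
Under the assumptions of Theorem~\ref{th:mean}, uniformly in $1\le n\le m$,
\[
 \E\Bigl|\frac{\M_{n,m}}{nb_m}-1\Bigr|\to0,\qquad m\to\infty.
\]
In particular, if $m=m(n)\ge n$, then $\M_{n,m}/(nb_m)\to1$ in probability as $n\to\infty$.
\end{theorem}

\begin{proof}
Put $Y=\M_{n,m}/(nb_m)-1$. Then $\E Y^+\to0$ by~\eqref{eq:excess} and $\E Y\to0$ by Theorem~\ref{th:mean}, both uniformly in $n$. Hence, as in Scheff\'e's lemma, $\E|Y|=2\E Y^+-\E Y\to0$.
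\end{proof}

\section{Exponential bounds for the tails}

Let $G$ be a standard Gumbel variable, $\Prob(G\le x)=\exp(-e^{-x})$. Its mean is Euler's constant $\gamma$, and the maximum of $k$ independent copies of $G$ has the law of $G+\log k$. The rate function of $G-\gamma$ is
\[
 \Lambda^*(r)=\sup_{t<1}\bigl(tr+t\gamma-\log\Gamma(1-t)\bigr).
\]
It vanishes only at $0$. It is convex, and finite because $G$ is unbounded in both directions; hence it is continuous.

We say that $X$ has a \emph{right tail of exponential type} with parameter $c\in(0,\infty)$ if
\begin{equation}\label{eq:type}
 g(up)-g(p)\to-c\log u,\qquad p\to0,\quad\text{for every }u>0.
\end{equation}
By monotonicity, the convergence is then uniform for $u$ in compact subsets of $(0,\infty)$. The definition used in~\cite{Mo25} implies~\eqref{eq:type}; see Remark~\ref{rm:def}. For $m=m(n)\ge n$ put
\[
 Z_n=\frac{\M_{n,m}-nb_m}{cn}-\gamma,\qquad
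 \delta_n=\frac1n\sum_{i=1}^n\log\frac m{k_i}.
\]
Thus $Z_n\ge r$ means $\M_{n,m}\ge n(cr+c\gamma+b_m)$. By~\eqref{eq:riemann}, $0\le\delta_n\le1$.

\begin{theorem}\label{th:ld}
Let $X$ satisfy~\eqref{eq:type} with $c>0$, let $m=m(n)\ge n$, and let $d$ be any real number with $d\ge\limsup_n\delta_n$. Then
\begin{align}
 \limsup_{n\to\infty}\tfrac1n\log\Prob(Z_n\ge r)&\le-\Lambda^*(r), && r>0;\label{eq:ld1}\\
 \liminf_{n\to\infty}\tfrac1n\log\Prob(Z_n\ge r)&\ge-\Lambda^*(r+d), && r>-d;\label{eq:ld2}\\
 \limsup_{n\to\infty}\tfrac1n\log\Prob(Z_n\le r)&\le-\Lambda^*(r+d), && r<-d;\label{eq:ld3}\\
 \liminf_{n\to\infty}\tfrac1n\log\Prob(Z_n\le r)&\ge-\Lambda^*(r), && r<0.\label{eq:ld4}
\end{align}
\end{theorem}

The proof quotes a single result, on sums of i.i.d.\ variables.

\begin{lemma}[Cram\'er's theorem, {\cite[Theorem~2.2.3]{DZ}}]\label{lm:cramer}
Let $\overline G_n$ be the average of $n$ independent copies of $G-\gamma$. Then for $r>0$,
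\[
 \tfrac1n\log\Prob(\overline G_n\ge r)\to-\Lambda^*(r),\qquad
 \tfrac1n\log\Prob(\overline G_n\le-r)\to-\Lambda^*(-r).
\]
\end{lemma}

Replacing $X$ by $X/c$ does not change $Z_n$, so we assume~\eqref{eq:type} with $c=1$ until the end of the proof. Call a sequence of events $A_n$ \emph{negligible} if $\frac1n\log\Prob(A_n)\to-\infty$. Define
\[
 \varphi(x)=g\bigl(1-\exp(-e^{-x})\bigr),\qquad K=m^{1/4},\qquad \varphi_m=\max(\varphi,-3K).
\]
Both functions are nondecreasing, and $\varphi(G)$ has the law of $X$. The next lemma, an inequality of Potter type (cf.\ \cite[Theorem~1.5.6]{BGT}), says that $\varphi_m$ is almost a translation.

\begin{lemma}\label{lm:linear}
We have $b_m=O(\log m)$. Moreover, given $\theta>0$, for all large $m$, all $k\in[m]$ and all $y\in\R$,
\begin{equation}\label{eq:linear}
 \Bigl|\varphi_m(y+\log k)-b_m-y+\log\frac mk\Bigr|\le\theta W,\qquad W=|y|+e^{-y}+\sqrt{m/k}.
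\end{equation}
\end{lemma}

\begin{proof}
As $x\to\infty$ we have $1-\exp(-e^{-x})\sim e^{-x}$. So~\eqref{eq:type} gives $\varphi(x)-g(e^{-x})\to0$, and $\varphi(x+s)-\varphi(x)\to s$ uniformly in $s\in[0,1]$. Adding up steps of length at most one, we find $x_0>0$ with $\varphi(x_0)\ge0$ and
\[
 |\varphi(x)-\varphi(x')-(x-x')|\le\tfrac\theta4(1+|x-x'|),\qquad x,x'\ge x_0.
\]
Also $|\varphi(\log m)-b_m|\le\theta/4$ for large $m$. In particular, $b_m=O(\log m)$.

Let $x=y+\log k$. If $x\ge x_0$, take $x'=\log m$. The left side of~\eqref{eq:linear} is then at most $\frac\theta2(1+|y|+\log(m/k))\le\theta W$.

If $x<x_0$, then $W^3\ge e^{-y}m/k>e^{-x_0}m$. Moreover, $-3m^{1/4}\le\varphi_m(x)\le\varphi(x_0)$ and $-\log W\le y<x_0$. So each of the four terms on the left of~\eqref{eq:linear} is $O(W^{3/4})$, while $W\to\infty$ as $m\to\infty$, uniformly over such $k$ and $y$.
\end{proof}

Next we show that the truncation at $-3K$ is harmless. The idea that an optimal assignment avoids very bad entries, which may therefore be truncated, is used by Talagrand~\cite[Section~10]{Ta95}. Here an exchange between two rows suffices.

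\begin{lemma}\label{lm:trunc}
Let $\widetilde\M$ be the maximum of the assignment process for the matrix $\max(X_{ij},-3K)$. The event $\{\widetilde\M\ne\M_{n,m}\}$ is negligible.
\end{lemma}

\begin{proof}
Call an entry \emph{low} if it is less than $-K$, and a row \emph{high} if it has an entry $\ge K$. Truncation affects neither notion. Let $\pi$ be optimal for the truncated matrix. If $\widetilde\M\ne\M_{n,m}$, then $X_{i,\pi(i)}<-3K$ for some $i$.

Take any column $j$ such that $X_{ij}$ is not low. Then $j=\pi(l)$ for some $l\ne i$, since otherwise moving row $i$ to column $j$ would improve $\pi$. Furthermore, $X_{l,\pi(i)}$ is low or row $l$ is high. Otherwise, exchanging the columns of rows $i$ and $l$ would replace two truncated entries with sum less than $-3K+K$ by two with sum at least $-2K$. Different $j$ give different $l$, so
\[
 m\le\#\{\text{low entries in row }i\}+\#\{\text{low entries in column }\pi(i)\}+\#\{\text{high rows}\}.
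\]
Hence some row or column has at least $m/3$ low entries, or at least $m/3$ rows are high. Each of these $n+m+1$ counts is a sum of at most $m$ independent indicators with means at most
\[
 p_m=\max\{\Prob(X<-K),\ m\,\Prob(X\ge K)\}.
\]
For large $m$ we have $b_{m^2}<K$ by Lemma~\ref{lm:linear}, so $\Prob(X\ge K)<m^{-2}$ by~\eqref{eq:quantile}. Thus $p_m\to0$. The event has probability at most $3m\,2^mp_m^{m/3}$, and it is negligible because $m\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ld}]
We may take $X_{ij}=\varphi(G_{ij})$ with independent standard Gumbel variables $G_{ij}$. In row $i$ of the matrix $(G_{ij})$, write the largest entry as $\xi_i+\log m$ and the greedy choice as $\zeta_i+\log k_i$. Each of the families $(\xi_i)$ and $(\zeta_i)$ consists of independent copies of $G$. Since $\varphi_m$ is nondecreasing,
\begin{equation}\label{eq:sandwich}
 \frac1n\sum_{i=1}^n\varphi_m(\zeta_i+\log k_i)\le\frac{\widetilde\M}n\le\frac1n\sum_{i=1}^n\varphi_m(\xi_i+\log m).
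\end{equation}
Put $\bar\xi=\frac1n\sum(\xi_i-\gamma)$ and $\bar\zeta=\frac1n\sum(\zeta_i-\gamma)$, and fix $\eta,\theta>0$. Use Lemma~\ref{lm:linear}, and~\eqref{eq:riemann} with $f(u)=u^{-1/2}$. For large $n$, the left side of~\eqref{eq:sandwich} differs from $b_m+\gamma+\bar\zeta-\delta_n$ by at most
\[
 \theta\Bigl(2+\frac1n\sum_{i=1}^n\bigl(|\zeta_i|+e^{-\zeta_i}\bigr)\Bigr).
\]
The density of $G$ is $\exp(-x-e^{-x})$, so $C=\E\exp\bigl(\frac12(|G|+e^{-G})\bigr)$ is finite. By Markov's inequality, the difference exceeds $\eta/2$ with probability at most $(Ce^{1-\eta/(4\theta)})^n$. As $\theta$ is arbitrary, this event is negligible. In the same way, the right side of~\eqref{eq:sandwich} is within $\eta/2$ of $b_m+\gamma+\bar\xi$ outside a negligible event. By Lemma~\ref{lm:trunc} we conclude that, outside a negligible event,
\[
 \bar\zeta-d-\eta\le Z_n\le\bar\xi+\eta.
\]
Therefore, with $\rho_n$ the probability of that event,
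\begin{align*}
 \Prob(\bar\zeta\ge r+d+\eta)-\rho_n&\le\Prob(Z_n\ge r)\le\Prob(\bar\xi\ge r-\eta)+\rho_n,\\
 \Prob(\bar\xi\le r-\eta)-\rho_n&\le\Prob(Z_n\le r)\le\Prob(\bar\zeta\le r+d+\eta)+\rho_n.
\end{align*}
Apply Lemma~\ref{lm:cramer} and let $\eta\to0$. Continuity of $\Lambda^*$ gives \eqref{eq:ld1}--\eqref{eq:ld4}.
\end{proof}

The remaining remarks compare Theorem~\ref{th:ld} with the statement in~\cite{Mo25}.

\begin{remark}[the hypothesis]\label{rm:def}
Put $a(p)=g(p/e)-g(p)$ and $h(x)=\E(X-x)^+/\Prob(X\ge x)$. In~\cite{Mo25}, exponential type means that $(g(up)-g(p))/a(p)\to-\log u$ for all $u>0$ and $h(b_m)\to c$. This implies~\eqref{eq:type} by a standard argument. The first condition gives $a(p/e)/a(p)\to1$, so for small $p$ the quotient is at most $2^j$ when $e^{-j}\le u\le1$, $j\ge1$. By dominated convergence,
\[
 \E(X-g(p))^+=p\int_0^1\bigl(g(up)-g(p)\bigr)du\sim p\,a(p).
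\]
For $u>1$ and small $p$ we have $g(up)<g(p)$, whence $p\le\Prob(X\ge g(p))<up$ by~\eqref{eq:quantile}. Thus $a(1/m)\sim h(b_m)\to c$. This gives~\eqref{eq:type} along $p=1/m$, and monotonicity extends it to all $p\to0$.

The further assumption $\E X^-<\infty$ of~\cite{Mo25} is not needed. The proof there uses negative exponential moments of sample maxima, which are infinite when the left tail of $X$ decays like a power. Lemma~\ref{lm:trunc} is what covers such distributions here.
\end{remark}

\begin{remark}[the shift]\label{rm:shift}
Let $\varepsilon_1$ and $\varepsilon_2$ be the lower and upper limits of $\varepsilon(m,n)=\frac1n\sum_i(b_m-b_{k_i})$. Bounds \eqref{eq:ld1} and \eqref{eq:ld4} are exactly those of~\cite{Mo25}. Bound \eqref{eq:ld2} is stated there with $\varepsilon_1$ in place of $d$, and \eqref{eq:ld3} with $\varepsilon_2$.

Theorem~\ref{th:ld} gives both with $d=\varepsilon_2/c$ (if this is infinite, the two bounds are vacuous). Indeed, for fixed $A>0$, \eqref{eq:type} and monotonicity yield $b_m-b_k\ge c\min\{\log(m/k),A\}-o(1)$ uniformly in $k\le m$. Applying~\eqref{eq:riemann} to $f(u)=(\log(1/u)-A)^+$, we get $\varepsilon(m,n)\ge c(\delta_n-e^{-A})-o(1)$. So $\varepsilon_2/c\ge\limsup\delta_n$. In particular, for $c=1$ and $\varepsilon_1=\varepsilon_2$ we recover all four bounds as originally stated.
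\end{remark}

\begin{remark}[a correction is necessary]\label{rm:example}
Let $X/c$ be standard exponential. Then $\varepsilon(m,n)=c\delta_n$, and the law of $Z_n$ does not depend on $c$. We claim that for $m=n$ there is $\kappa>0$ with
\begin{equation}\label{eq:example}
 \Prob(Z_n>-1/100)\le e^{-\kappa n}\quad\text{for large }n.
\end{equation}
Take $c=1$. The positions of the row maxima are independent and uniform. The gaps between the two largest entries of each row are independent standard exponentials. By the bounded differences inequality~\cite{Mc89}, except with exponentially small probability, at least $n/3$ columns contain no row maximum and at most $n/8$ gaps are below $1/10$. Every permutation then falls short of the sum of the row maxima by at least $(n/3-n/8)/10>n/50$. By the estimate of the right side of~\eqref{eq:sandwich} and Lemma~\ref{lm:cramer}, that sum exceeds $n(b_n+\gamma+1/100)$ with exponentially small probability. This proves~\eqref{eq:example}.

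For $c=1/200$ and $m=n$ we have $\varepsilon_1=\varepsilon_2=1/200$. Then \eqref{eq:example} contradicts the original form of \eqref{eq:ld3} at $r=-1/100$, and the original form of \eqref{eq:ld2} for $r$ close to $-\varepsilon_1$. So the factor $1/c$ cannot be omitted. For $c=1$, let $m=n$ for even $n$ and $m=n^2$ for odd $n$. Then $\varepsilon_1=0$, and \eqref{eq:example} along even $n$ contradicts the original form of \eqref{eq:ld2} for small $r>0$. So $\varepsilon_1$ cannot replace $\varepsilon_2$.
\end{remark}

\section{Conclusion}

The asymptotics of the expectation and the law of large numbers rest on the excess bound~\eqref{eq:excess} and one estimate for the greedy assignment. The lemma on sample maxima, the tail and variance estimates, and both applications of Chebyshev's inequality in~\cite{Mo25} can be dropped. For the exponential bounds, Cram\'er's theorem and two elementary lemmas replace the Fisher--Tippett--Gnedenko theorem, three moment convergence theorems for extremes, and the G\"artner--Ellis theorem.

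\end{document}
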